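\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\proof}{\noindent{\sc Proof.}\quad}
\newcommand{\proofof}[1]{\medskip\noindent{\sc Proof of #1.}\quad}
\newcommand{\eproof}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathop{\mathsf{Prob}}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\MM}{\mathscr{M}}
\newcommand{\RR}{\mathscr{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\mm}{\boldsymbol{m}}
\newcommand{\cd}{\boldsymbol{c}_{\mathsf{det}}}

\begin{document}

\title{\bf Componentwise condition numbers of sparse Gaussian matrices:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
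\maketitle

\begin{quote}
{\footnotesize {\bf Abstract.\quad}
Let an $n\times n$ matrix have independent standard Gaussian entries on a
fixed pattern that does not force singularity, and zeros elsewhere. Cheung
and Cucker showed that the componentwise condition numbers for its
determinant, its inverse, and a linear system with independent standard
Gaussian right-hand side have expected logarithm $\Oh(\log n)$. We give a
short proof of this result and of the tail bounds behind it, based on one
use of the Cauchy--Schwarz inequality per row. The proof also improves the
bounds.}
\end{quote}

\section{Introduction}

The accuracy of forward substitution is poorly predicted by the usual
condition number. J.H.~Wilkinson~\cite{Wi} observed that computed solutions
of triangular systems tend to be much better than $\|L\|\|L^{-1}\|$
indicates, and D.~Viswanath and L.N.~Trefethen~\cite{VT} proved that this
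quantity grows exponentially with $n$ for Gaussian triangular matrices. As
N.~Higham~\cite{Hi} stressed, however, the backward error of substitution is
small entry by entry, so that only perturbations of this kind matter.

D.~Cheung and F.~Cucker~\cite{CC1} showed that such perturbations are
harmless on average. Let $S$ be a set of positions that supports some
invertible $n\times n$ matrix. Let the entries of $A$ in $S$ and the entries
of $b\in\R^n$ be independent standard Gaussians, the other entries of $A$
being zero. Their Theorems~1--3 bound the componentwise condition numbers of
$\det A$, $A^{-1}$ and $A^{-1}b$ as follows:
\begin{equation}\label{eq:CC}
\begin{aligned}
 \Prob\{\cd(A)\geq t\}&\leq |S|^2/t &&\text{for } t\geq 2|S|,\\
 \Prob\{\cc^\dagger(A)\geq t\}&\leq 4n^2|S|^2/t &&\text{for } t\geq 2|S|,\\
 \Prob\{\cc(A,b)\geq t\}&\leq 10n|S|^2/t &&\text{for } t\geq 2(|S|+n).
\end{aligned}
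\end{equation}
The expected logarithms are therefore $\Oh(\log n)$. An exposition can be
found in~\cite[Ch.~3]{BC}, and a second proof, for the smoothed model and
with different constants, in~\cite{CC2}.

Both proofs write $\cd(A)$ as a sum of $|S|$ terms, one for each entry, and
study the distribution of a single term. After conditioning, this term is a
quotient of two correlated Gaussians. In~\cite{CC1} the quotient is reduced
to a Cauchy variable whose two tails are integrated. In~\cite{CC2} it is
handled by solving an extremal problem for shifted normal distributions.

Our aim is to show that this analysis can be dispensed with. The reason is
the following.
\begin{quote}
{\sl The terms of a whole row add up to at most $1/|\cos\theta|$, where
$\theta$ is the angle between the random part of that row and a vector that
depends only on the other rows.}
\end{quote}
This is the Cauchy--Schwarz inequality. It remains to see that a Gaussian
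vector is rarely almost orthogonal to a given direction, and for this it is
enough to know that the normal density is less than $1/2$. No distribution
has to be computed. The argument applies to all patterns alike, so the
singular patterns that arise among the minors of $A$ need no separate
treatment. It is also less wasteful: Theorems~\ref{th:det}--\ref{th:sys}
below give~\eqref{eq:CC} for all $t>0$, with $|S|^2$ replaced by
$n^{3/2}|S|^{1/2}\leq|S|^2$.

Several ingredients are borrowed. The passage from determinants to the other
two problems through Cramer's rule is that of~\cite{CC1}, as is the
conditioning on all but one line of the matrix. Projecting a row onto the
normal to the remaining rows is a standard device for normwise condition
numbers of dense matrices; see A.~Sankar, D.~Spielman and
S.-H.~Teng~\cite[Lemmas~3.2 and~4.2]{SST}. The estimate for the angle is
classical, and a version of it appears in work of J.~Dixon~\cite{Di}. What we
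add is the grouping by rows, which makes these simple tools sufficient. The
proofs below rely on none of the cited results.

\section{Preliminaries}

We agree that $0/0=0$ and $r/0=\infty$ for $r>0$. For $a\in\R^N$ and
$\delta>0$ let
$$
 \BB(a,\delta)=\{x\in\R^N\mid |x_i-a_i|\leq\delta|a_i|\text{ for all }i\}.
$$
The following are the condition numbers of~\cite{CC1}, including the values
assigned there when a component of the output vanishes.

\begin{definition}\rm
The {\em componentwise condition number} of a real function $f$,
differentiable at $a$, is
$$
 \cc(f,a)=\frac{\displaystyle\lim_{\delta\to0}\ \sup_{x\in\BB(a,\delta)}
 |f(x)-f(a)|/\delta}{|f(a)|}.
$$
For a map $F=(f_1,\ldots,f_m)$ we put $\cc(F,a)=\max_k\cc(f_k,a)$.
\end{definition}

On $\BB(a,\delta)$ we have, uniformly,
$f(x)-f(a)=\sum_i(x_i-a_i)\partial_if(a)+o(\delta)$, and the signs of the
differences $x_i-a_i$ can be chosen freely. This gives the well-known formula
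(cf.~\cite{GK})
\begin{equation}\label{eq:formula}
 \cc(f,a)=\frac{\sum_i|a_i\,\partial_if(a)|}{|f(a)|}.
\end{equation}
In particular, variables on which $f$ does not depend contribute nothing.

If $F(a)\neq0$, using $\|F(x)-F(a)\|$ and $\|F(a)\|$ in the definition yields
the {\em mixed} condition number $\mm(F,a)$. When $\cc(F,a)$ is finite,
$|f_k(x)-f_k(a)|\leq\delta\,\cc(F,a)|f_k(a)|+o(\delta)$ for every $k$. Hence
$\mm(F,a)\leq\cc(F,a)$ for any monotonic norm, and all our bounds carry over
to $\mm$.

\begin{definition}\rm
For a pattern $S\subseteq\{1,\ldots,n\}^2$, let $\MM_S$ be the space of real
$n\times n$ matrices vanishing outside $S$. We write $A\sim\RR_S$ if
$A\in\MM_S$ and its entries in $S$ are independent $N(0,1)$ variables. The
pattern is {\em admissible} if $\MM_S$ contains an invertible matrix.
\end{definition}

Throughout we set
$$
 K=n^{3/2}|S|^{1/2}.
$$
An admissible $S$ meets every row, so $|S|\geq n$ and $1\leq K\leq|S|^2$. For
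such $S$ the matrix $A\sim\RR_S$ is almost surely invertible, its determinant
being a nonzero polynomial in the entries in $S$. Logarithms $\log$ are taken
in a fixed base $\beta>1$, and $\log_+z=\log\max\{z,1\}$.

\section{Determinant computation}

Write $\cd(A)=\cc(\det,A)$. All the probabilistic work of the paper is in the
next theorem.

\begin{theorem}\label{th:det}
For every pattern $S$, $A\sim\RR_S$ and $t>0$,
$$
 \Prob\{\cd(A)\geq t\}\leq\frac{K}{t}.
$$
\end{theorem}

\begin{corollary}\label{cor:det}
For $S\neq\emptyset$ and $A\sim\RR_S$,
$\;\bfE(\log_+\cd(A))\leq\log K+\frac1{\ln\beta}$.
\end{corollary}

In both statements $K$ may be replaced by $|S|^2$, as in~\cite{CC1}. Indeed,
either $S$ is admissible and $K\leq|S|^2$, or $\det$ and $\cd$ vanish on all
of $\MM_S$.

We first treat a single inner product. For $g,u\in\R^d$ let
$$
 Q(g,u)=\frac{\sum_j|g_ju_j|}{|\langle g,u\rangle|}.
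$$
Norms in this section are Euclidean.

\begin{lemma}\label{lem:dot}
If $u\in\R^d$ is fixed and $g\sim N(0,\Id_d)$, then
$\Prob\{Q(g,u)\geq t\}\leq\sqrt d/t$ for all $t>0$.
\end{lemma}

\proof
As $Q(g,0)=0$, we may assume that $\|u\|=1$, and also that $t>\sqrt d$. Write
$g=\xi u+h$ with $h\perp u$. Then $\xi\sim N(0,1)$ is independent of $h$, and
$\bfE\|h\|^2=d-1$. By Cauchy--Schwarz, $Q(g,u)\leq\|g\|/|\xi|$. So
$Q(g,u)\geq t$ implies $t^2\xi^2\leq\xi^2+\|h\|^2$. The density of $\xi$ is
less than $1/2$, and conditioning on $h$ gives
$$
 \Prob\{Q(g,u)\geq t\}
 \leq\Prob\left\{|\xi|\leq\frac{\|h\|}{\sqrt{t^2-1}}\right\}
 \leq\frac{\bfE\|h\|}{\sqrt{t^2-1}}
 \leq\sqrt{\frac{d-1}{t^2-1}}\leq\frac{\sqrt d}{t},
$$
where the last step uses $d<t^2$.
\eproof

\proofof{Theorem~\ref{th:det}}
Let $g^{(i)}\in\R^{d_i}$ list the entries of the $i$th row of $A$ that lie in
$S$, and let $u^{(i)}$ list their cofactors. Cofactors are the partial
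derivatives of $\det$, and $\det A=\langle g^{(i)},u^{(i)}\rangle$ for each
$i$. So, whether or not $A$ is singular, \eqref{eq:formula} reads
\begin{equation}\label{eq:rows}
 \cd(A)=\sum_{i=1}^nQ(g^{(i)},u^{(i)}).
\end{equation}
If this sum is at least $t$, one of its terms is at least $t/n$. The vector
$u^{(i)}$ depends only on the other rows, so Lemma~\ref{lem:dot} applies
conditionally on them. Since $\sum_id_i=|S|$,
$$
 \Prob\{\cd(A)\geq t\}\leq\sum_{i=1}^n\frac{n\sqrt{d_i}}{t}
 \leq\frac{n\sqrt{n|S|}}{t}=\frac Kt.\eqno{\Box}
$$

Corollary~\ref{cor:det} and the two corollaries to come are obtained by the
usual integration of the tail, as in~\cite[Proposition~2]{CC1}.

\begin{proposition}\label{prop:E}
If $C\geq1$ and $\Prob\{Z\geq t\}\leq C/t$ for all $t>0$, then
$\bfE(\log_+Z)\leq\log C+\frac1{\ln\beta}$.
\end{proposition}

\proof
The expectation equals $\int_0^\infty\Prob\{Z\geq\beta^s\}\,ds$, which is at
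most $\int_0^\infty\min\{1,C\beta^{-s}\}\,ds=\log C+\frac1{\ln\beta}$.
\eproof

\section{Matrix inversion}

For invertible $A$, let $\cc^\dagger(A)$ be the componentwise condition
number of the map $A\mapsto A^{-1}$.

\begin{theorem}\label{th:inv}
For admissible $S$, $A\sim\RR_S$ and $t>0$,
$$
 \Prob\{\cc^\dagger(A)\geq t\}\leq\frac{4n^2K}{t}\leq\frac{4n^2|S|^2}{t}.
$$
\end{theorem}

\begin{corollary}\label{cor:inv}
Under the same hypotheses,
$\bfE(\log_+\cc^\dagger(A))\leq\log(4n^2K)+\frac1{\ln\beta}$.
\end{corollary}

The quotient rule supplies the link with determinants. The next lemma covers
both Lemma~5 and Lemma~6 of~\cite{CC1}.

\begin{lemma}\label{lem:quot}
If $p,q$ are polynomials and $q(a)\neq0$, then
$\cc(p/q,a)\leq\cc(p,a)+\cc(q,a)$.
\end{lemma}

\proof
If $p(a)\neq0$, substitute
$\frac{\partial_i(p/q)}{p/q}=\frac{\partial_ip}{p}-\frac{\partial_iq}{q}$
in~\eqref{eq:formula}. If $p(a)=0$, then $\partial_i(p/q)=(\partial_ip)/q$ at
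$a$, and~\eqref{eq:formula} gives $\cc(p/q,a)=\cc(p,a)$.
\eproof

\proofof{Theorem~\ref{th:inv}}
The entries of $A^{-1}$ are $\pm\det A_{(\ell k)}/\det A$, where
$A_{(\ell k)}$ is $A$ without row $\ell$ and column $k$. By
Lemma~\ref{lem:quot},
$$
 \cc^\dagger(A)\leq\cd(A)+\max_{k,\ell}\cd(A_{(\ell k)}).
$$
(For $n=1$ the minor is the constant $1$, with condition number $0$.) Thus
$\cc^\dagger(A)\geq t$ forces $\cd\geq t/2$ for one of $n^2+1\leq2n^2$
matrices. Each is a sparse Gaussian matrix of order at most $n$ with at most
$|S|$ random entries. By Theorem~\ref{th:det}, each of these events has
probability at most $2K/t$.
\eproof

\section{Linear equation solving}

For invertible $A$, let $\cc(A,b)$ be the componentwise condition number of
the map $(A,b)\mapsto A^{-1}b$.

\begin{theorem}\label{th:sys}
Let $S$ be admissible, and let $A\sim\RR_S$ and $b\sim N(0,\Id_n)$ be
independent. For all $t>0$,
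$$
 \Prob\{\cc(A,b)\geq t\}\leq\frac{5nK}{t}\leq\frac{5n|S|^2}{t}.
$$
\end{theorem}

\begin{corollary}\label{cor:sys}
Under the same hypotheses,
$\bfE(\log_+\cc(A,b))\leq\log(5nK)+\frac1{\ln\beta}$.
\end{corollary}

\proofof{Theorem~\ref{th:sys}}
Let $R_k$ be $A$ with $b$ in place of its $k$th column. Cramer's rule and
Lemma~\ref{lem:quot} give
$$
 \cc(A,b)\leq\cd(A)+\max_k\cd(R_k).
$$
Each $R_k$ is a sparse Gaussian matrix of order $n$ with at most
$|S|+n\leq2|S|$ random entries. Applying Theorem~\ref{th:det} at $t/2$ to
$A,R_1,\ldots,R_n$, we obtain
$$
 \Prob\{\cc(A,b)\geq t\}\leq\frac{2K}{t}+n\,\frac{2\sqrt2\,K}{t}
 \leq\frac{5nK}{t}.\eqno{\Box}
$$

\section{Additional remarks}

The proof is now complete. We close with an application and two variations.
\medskip

\noindent{\bf (1)\quad}
For the triangular pattern, $K\leq n^{5/2}$. A standard Gaussian triangular
matrix $L_n$ and an independent $b\sim N(0,\Id_n)$ therefore satisfy
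$$
 \bfE(\log_+\cc^\dagger(L_n))\leq\tfrac92\log n+\Oh(1),\qquad
 \bfE(\log_+\cc(L_n,b))\leq\tfrac72\log n+\Oh(1).
$$
The coefficients that follow from~\eqref{eq:CC} are $6$ and $5$.
\medskip

\noindent{\bf (2)\quad}
The same proof works in the smoothed model of~\cite{CC2}, where the random
entries of $A$ and $b$ are independent Gaussians with variance $\sigma^2$ and
means in $[-1,1]$. Since $Q$ is invariant under scaling of $g$, we may take
$g\sim N(\bar g,\Id_d)$ in Lemma~\ref{lem:dot}, with
$\|\bar g\|^2\leq d/\sigma^2$. Then $\xi$ is still independent of $h$, its
density is still less than $1/2$, and
$\bfE\|h\|^2\leq d(1+\sigma^{-2})-1$. So the lemma holds with
$d(1+\sigma^{-2})$ in place of $d$, and all our bounds in terms of $K$ hold
with $K\sqrt{1+\sigma^{-2}}$ in place of $K$.
\medskip

\noindent{\bf (3)\quad}
The factor $n$ paid for the union bound in Theorem~\ref{th:det} can be
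reduced to $2\ln(n+1)$ by the standard truncation for sums of weak-$L^1$
functions (cf.~\cite{SW}). Let $Y_i$ be the $i$th term of~\eqref{eq:rows},
and put $Z_i=\min\{\max\{Y_i-\frac t{2n},0\},\frac t2\}$. If
$\sum_iY_i\geq t$, then $\sum_iZ_i\geq t/2$. By Lemma~\ref{lem:dot},
$$
 \bfE Z_i=\int_{t/(2n)}^{(n+1)t/(2n)}\Prob\{Y_i>s\}\,ds
 \leq\sqrt{d_i}\,\ln(n+1).
$$
Markov's inequality now gives Theorem~\ref{th:det}, and with it the other
bounds in terms of $K$, with $2\ln(n+1)\sqrt{n|S|}$ in place of $K$. This
lowers the two coefficients in~(1) to $\frac72$ and $\frac52$, at the price
of an additive $\log\log n$. For inversion, the experiments reported
in~\cite[\S6]{CC1} suggest a coefficient close to $3$. We do not prove that
value here.

{\small
\begin{thebibliography}{99}

\bibitem{BC}
P.~B\"urgisser and F.~Cucker.
{\em Condition: The Geometry of Numerical Algorithms}.
Springer, 2013.

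\bibitem{CC1}
D.~Cheung and F.~Cucker.
Componentwise condition numbers of random sparse matrices.
{\em SIAM J. Matrix Anal. Appl.}, 31:721--731, 2009.
Statements are numbered as in the 2008 preprint, arXiv:0807.0956.

\bibitem{CC2}
D.~Cheung and F.~Cucker.
Smoothed analysis of componentwise condition numbers for sparse matrices.
arXiv:1302.6004, 2013.

\bibitem{Di}
J.D.~Dixon.
Estimating extremal eigenvalues and condition numbers of matrices.
{\em SIAM J. Numer. Anal.}, 20:812--814, 1983.

\bibitem{GK}
I.~Gohberg and I.~Koltracht.
Mixed, componentwise, and structured condition numbers.
{\em SIAM J. Matrix Anal. Appl.}, 14:688--704, 1993.

\bibitem{Hi}
N.J.~Higham.
The accuracy of solutions to triangular systems.
{\em SIAM J. Numer. Anal.}, 26:1252--1265, 1989.

\bibitem{SST}
A.~Sankar, D.A.~Spielman, and S.-H.~Teng.
Smoothed analysis of the condition numbers and growth factors of matrices.
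{\em SIAM J. Matrix Anal. Appl.}, 28:446--476, 2006. arXiv:cs/0310022.

\bibitem{SW}
E.M.~Stein and N.J.~Weiss.
On the convergence of Poisson integrals.
{\em Trans. Amer. Math. Soc.}, 140:35--54, 1969.

\bibitem{VT}
D.~Viswanath and L.N.~Trefethen.
Condition numbers of random triangular matrices.
{\em SIAM J. Matrix Anal. Appl.}, 19:564--581, 1998.

\bibitem{Wi}
J.H.~Wilkinson.
{\em Rounding Errors in Algebraic Processes}.
Prentice Hall, 1963.

\end{thebibliography}
}

\end{document}
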